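\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The EM Rate for Log-Truncated Mixture Regression\\ via a Weighted Likelihood Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main convergence theorem of Zhang and Hao (2026) concerns mixture regression with a
log-truncated likelihood. It bounds the distance between the sample and population EM
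operators by $C\sqrt{\{d\log(Cn)+\log(1/\delta)\}/n}$, uniformly over a local chart, and
deduces geometric convergence of generalized EM up to this radius and the numerical
error. We give a short, self-contained proof. It applies Markov's inequality to one
scalar, a responsibility-weighted likelihood ratio, at the points of a net. It needs no
tail expansion, no Bernstein inequality, no uniform bound on empirical gradients, and no
derivative of the score or of the responsibilities. The constant is independent of the
dimension, and the bound holds for every sample size.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62J05, 62F35; secondary 62H30.

\section{Introduction}

Mixtures of regressions are usually fitted by the EM algorithm \citep{dlr}, and with
Gaussian components a few large residuals can dominate the fit. To limit their effect,
\citet{zh} build an error density from the logarithmic score of \citet{catoni} and fit
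the resulting mixture by generalized EM (GEM). Their main theoretical result,
Theorem~4.4, is a local non-asymptotic rate for this algorithm. Its statistical content
is a uniform bound on the difference between the sample EM operator $M_n$ and the
population operator $M$.

Two lines of earlier work bear on such a bound. The first is the population-to-sample
analysis of EM due to \citet{bwy}, which reduces convergence to contraction of $M$ and
control of $M_n-M$. When the M-step has no closed form, this control is obtained from a
uniform bound on the gradient of the empirical auxiliary function. \citet{zh} use a net
and Bernstein's inequality for that purpose, and theirs is the only argument for their
theorem that we know of. \citet{mallik} uses generic chaining in an abstract setting.
The second line bounds likelihood ratios directly. The finite covering of the wrong
parameters goes back to \citet{wald}, and Markov's inequality for square roots of
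likelihood ratios is used by \citet{ws}. Small powers of the ratio appear under
misspecification in \citet{kv} and in the central condition of \citet{vanerven}. The
closest model for our argument is \citet[Theorem~1]{mehta}, which combines that
condition with a net for a single risk minimization problem with bounded Lipschitz loss.

We apply the second method to the first problem. Let $\ell_i$ be the complete-data
log-likelihood of component $i$ and $w_i$ its responsibility. For a small constant $s>0$,
consider
\begin{equation}\label{eq:ratio}
\Lambda(u,v,\theta)
=\sum_{i=1}^m w_i(\theta)\,e^{s\{\ell_i(u)-\ell_i(v)\}}
=\frac{\sum_i e^{\ell_i(\theta)+s\ell_i(u)-s\ell_i(v)}}{\sum_i e^{\ell_i(\theta)}} .
\end{equation}

\paragraph{Interpretation.}
If the sample M-step at $\theta$ prefers $u$ to $v$, the product of $\Lambda$ over the
sample is at least one. If $v=M(\theta)$ and $u$ is far from $v$, the mean of $\Lambda$
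is below one, so this is exponentially unlikely. Uniformity is cheap because $\Lambda$ is
a ratio of sums of exponentials: $\log\Lambda$ inherits the Lipschitz constant of the
$\ell_i$, up to a factor of four.

This note makes two contributions.
\begin{enumerate}
\item \textbf{A shorter proof.} One first-derivative estimate and the argument just
described give Theorem~4.4 of \citet{zh}. No result of that paper and no
empirical-process theorem is used. The deterministic contraction step is that of
\citet{bwy}, and we include its short proof.
\item \textbf{The full statement.} The proof yields a constant free of the dimension,
needs no lower bound on $n$, and also covers the optional common shape parameter.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:lik} recalls the model and states the only lemma.
Section~\ref{sec:gem} defines the EM operators. Section~\ref{sec:theory} states the
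results and compares the two proofs, and Section~\ref{sec:concl} concludes. The proofs
are in the appendices.

\section{The log-truncated likelihood}\label{sec:lik}

\subsection{The error density}
Fix $\beta\in(1,2]$. For $z\ge0$ and $\alpha>0$, put
\[
\psi_\beta(z)=\log(1+z+z^\beta/\beta),\qquad
A_\beta(z)=\int_0^z\psi_\beta(t)\,dt,\qquad
f(x;\alpha,\beta)=\frac{e^{-A_\beta(|x|/\alpha)}}{\alpha I_\beta},
\]
where $I_\beta=\int_\R e^{-A_\beta(|x|)}dx$. The inequality $z^\beta\le z+z^2$ and the
concavity of the logarithm give, respectively,
\begin{equation}\label{eq:elem}
\psi_\beta(z)\le2\log(1+z),\qquad
A_\beta(z)\ge\int_0^z\log(1+t)\,dt\ge\tfrac12z\log(1+z).
\end{equation}

\subsection{The mixture model}
The parameter is
$\theta=(\pi_1,\dots,\pi_{m-1},b_1,\dots,b_m,\alpha_1,\dots,\alpha_m)\in\R^d$, with
$b_i\in\R^p$, $d=m(p+2)-1$ and $\pi_m=1-\sum_{i<m}\pi_i$. We write $\|\cdot\|$ for the
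Euclidean norm. The local chart $\B$ is a compact convex set that contains the true
parameter $\theta^\star$ and on which
\[
\|\theta-\theta^\star\|\le r,\qquad \pi_i\ge\pi_{\min}>0,\qquad \|b_i\|\le B,\qquad
0<\alpha_{\min}\le\alpha_i\le\alpha_{\max}.
\]
The chart $\B(r;\theta^\star)$ of \citet{zh} is such a set.

Throughout, the model is correctly specified and the design is sub-Gaussian. That is,
the data are $n$ independent copies of $(Y,X)$, where
\[
Y=X^\top b_Z^\star+\alpha_Z^\star\xi,\qquad
\E\exp\{(a^\top X)^2/\sigma^2\}\le2\quad\text{for all unit vectors }a,
\]
and $X,Z,\xi$ are independent, with $\PP(Z=i)=\pi_i^\star$ and
$\xi\sim f(\cdot;1,\beta)$. Thus $\sigma$ bounds the sub-Gaussian norm of $X$. Define
the random variables
\[
\ell_i(\theta)=\log\{\pi_if(Y-X^\top b_i;\alpha_i,\beta)\},\qquad
\Delta(u,v)=\max_i\frac{|\ell_i(u)-\ell_i(v)|}{\|u-v\|},\qquad
L=\sup_{u\ne v\in\B}\Delta(u,v).
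\]

\begin{lemma}[Log-likelihood increments]\label{lem:incr}
There is a constant $K$, depending only on
$(m,\pi_{\min},\alpha_{\min},\alpha_{\max},B,\sigma)$, such that
\[
\E e^{\Delta(u,v)/K}\le2\quad\text{for all }u\ne v\text{ in }\B,
\qquad\text{and}\qquad \E e^{L/(Kp)}\le2 .
\]
\end{lemma}
The proof is in Appendix~\ref{app:lemma}. The form of the density is used nowhere else.

\section{GEM operators}\label{sec:gem}
The responsibilities are $w_i(\theta)=e^{\ell_i(\theta)}/\sum_ke^{\ell_k(\theta)}$. With
$\E_n$ denoting the sample average, the population and sample objectives are
\[
\bar Q(u\mid\theta)=\E\sum_iw_i(\theta)\ell_i(u),\qquad
\bar Q_n(u\mid\theta)=\E_n\sum_iw_i(\theta)\ell_i(u).
\]
Derivatives of $\bar Q$ are taken in $u$. Let $M(\theta)$ and $M_n(\theta)$ be any
maximizers of these two functions over $u\in\B$. As in \citet[eq.~(21)]{zh}, one
implemented GEM step is a map $\widetilde M_n:\B\to\B$. Set
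\[
D_n=\sup_{\theta\in\B}\|M_n(\theta)-M(\theta)\|,\qquad
a_n=\sup_{\theta\in\B}\|\widetilde M_n(\theta)-M_n(\theta)\|,
\]
and $\epsilon_M^{\rm unif}(n,\delta)=\inf\{\epsilon>0:\PP(D_n>\epsilon)\le\delta\}$.
Our bounds on $\PP(D_n>\epsilon)$ hold for outer probability, so the choice of $M_n$
need not be measurable.

\section{Convergence theory}\label{sec:theory}
Both of the following conditions are hypotheses of Theorem~4.4 of \citet{zh}.

\begin{assumption}[First-order stability]\label{ass:fos}
The function $q=\bar Q(\cdot\mid\theta^\star)$ is $\lambda$-strongly concave on $\B$,
and for some $0\le\gamma<\lambda$,
\[
\|\nabla q(M(\theta))-\nabla\bar Q(M(\theta)\mid\theta)\|
\le\gamma\|\theta-\theta^\star\|,\qquad\theta\in\B .
\]
We write $\kappa=\gamma/\lambda$.
\end{assumption}

\begin{assumption}[Uniform curvature]\label{ass:curv}
For some $\lambda_0>0$, $-\nabla^2\bar Q(u\mid\theta)\succeq\lambda_0I$ for all
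$u,\theta\in\B$.
\end{assumption}

The first proposition is due to \citet{bwy}. The second carries the statistical content.

\begin{proposition}[Population contraction]\label{prop:pop}
Under Assumption~\ref{ass:fos},
$\|M(\theta)-\theta^\star\|\le\kappa\|\theta-\theta^\star\|$ for all $\theta\in\B$.
\end{proposition}

\begin{proposition}[Deviation of the sample operator]\label{prop:dev}
Let Assumption~\ref{ass:curv} hold, and put
$s=\min\{1,\,1/(2rK),\,\lambda_0/(8K^2)\}$. For all $n\ge p$ and $\rho>0$,
\[
\PP(D_n>\rho)\le2^{p/2}(1+8Krn)^{3d}\exp(-s\lambda_0n\rho^2/8).
\]
\end{proposition}

\begin{theorem}[The non-asymptotic rate]\label{thm:main}
Let Assumption~\ref{ass:curv} hold. There is a constant $C$, depending only on
$(m,\pi_{\min},\alpha_{\min},\alpha_{\max},B,r,\lambda_0,\sigma)$, such that for all
$n\ge1$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:rate}
\epsilon_M^{\rm unif}(n,\delta)\le\rho_n:=C\sqrt{\frac{d\log(Cn)+\log(1/\delta)}{n}} .
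\end{equation}
If Assumption~\ref{ass:fos} also holds, then with probability at least $1-\delta$ the
iterates $\theta^{t+1}=\widetilde M_n(\theta^t)$ satisfy
\begin{equation}\label{eq:iter}
\|\theta^t-\theta^\star\|\le\kappa^t\|\theta^0-\theta^\star\|+\frac{\rho_n+a_n}{1-\kappa}
\qquad\text{for all }\theta^0\in\B\text{ and }t\ge1 .
\end{equation}
\end{theorem}

These three results are proved in Appendix~\ref{app:em}. The bounds \eqref{eq:rate} and
\eqref{eq:iter} are the two conclusions of Theorem~4.4 of \citet{zh}. Its side
conditions $n\ge c\{d+\log(1/\delta)\}$, $a_n\le\rho_n$ and
$\epsilon_M^{\rm unif}+a_n\le(1-\kappa)r$ are not needed. The last of them serves to
keep the iterates in $\B$, which the definition of $\widetilde M_n$ already does.
Appendix~\ref{app:shape} extends the result to an estimated common $\beta$.

\begin{remark}[Comparison with the gradient argument]
The proof in \citet[Appendices C and L.3]{zh} first expands the tail of $f$. It then
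bounds the sub-exponential norms of the vector field $\sum_iw_i(\theta)\nabla\ell_i(u)$
and of its increments, applies Bernstein's inequality coordinatewise on a net, passes
from the net to the chart, and converts the gradient bound into an operator bound. Our
proof keeps a net, but it bounds the event $\{D_n>\rho\}$ directly.

It thereby avoids two points at which the gradient argument needs more work than is
written there. First, the envelope used for the field contains $\|X\|^2$, which is
typically of order $p$, so it does not give a dimension-free constant. Second,
differentiating the field in $\theta$ produces a product of two scores, which need not be
sub-exponential. For example, let $m=2$, $\alpha_1^\star=\alpha_2^\star=1$ and
$\PP(X=0)>0$. On $\{X=0\}$, at $\theta^\star$,
\[
\partial_{\alpha_1}w_1\cdot\partial_{\alpha_1}\ell_1
=\pi_1^\star\pi_2^\star\{|\xi|\psi_\beta(|\xi|)-1\}^2 .
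\]
This has no exponential moment, because $z\psi_\beta(z)\ge A_\beta(z)$. No such product
arises from \eqref{eq:ratio}.
\end{remark}

\section{Conclusions}\label{sec:concl}
The local GEM rate for the log-truncated likelihood follows from an elementary
likelihood-ratio bound. Proposition~\ref{prop:dev} uses only Lemma~\ref{lem:incr} and
the quadratic decrease of $\bar Q(\cdot\mid\theta)$ away from its maximizer, so it holds
for any finite mixture with these two properties. As in the original theorem, curvature
and stability are assumed, and the rate retains the factor $\log n$.

\appendix

\section{Proof of Lemma~\ref{lem:incr}}\label{app:lemma}
\begin{proof}
Let $U=\max\{1,|\xi|,\|X\|/\sigma\}$ and
$c_0=(\alpha_{\max}+2B\sigma)/\alpha_{\min}\ge1$. For $\theta\in\B$, the standardized
residual $z=|Y-X^\top b_i|/\alpha_i$ is at most $c_0U$, so
$\psi_\beta(z)\le2c_0\log(1+U)$ by \eqref{eq:elem}. The gradient of
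$\ell_i=\log\pi_i-\log(\alpha_iI_\beta)-A_\beta(z)$ has blocks of size
\[
\|\nabla_\pi\ell_i\|\le\frac{\sqrt m}{\pi_{\min}},\qquad
\|\nabla_b\ell_i\|=\frac{\|X\|\psi_\beta(z)}{\alpha_i},\qquad
\|\nabla_\alpha\ell_i\|=\frac{|z\psi_\beta(z)-1|}{\alpha_i}.
\]
Each is at most a constant times $U\log(1+U)$. Checking the three possible values of $U$
and using \eqref{eq:elem}, we have $U\log(1+U)\le1+2A_\beta(|\xi|)+\|X\|^2/\sigma^2$.
Since $\B$ is convex, for every value of $(X,Z,\xi)$,
\begin{equation}\label{eq:env}
L\le K_0V(X),\qquad V(x):=\tfrac12+\tfrac12A_\beta(|\xi|)+\|x\|^2/\sigma^2,
\end{equation}
where $K_0$ depends only on the constants listed in the lemma.

Given $u\ne v$, let $\Pi$ be the orthogonal projection onto the span of the $3m$
regression vectors in $u$, $v$ and $\theta^\star$. Replacing $X$ by $\Pi X$ changes none
of $Y$, $\ell_i(u)$, $\ell_i(v)$. Hence \eqref{eq:env} also gives
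$\Delta(u,v)\le K_0V(\Pi X)$.

As $A_\beta$ is convex and vanishes at zero, $A_\beta(z)/2\ge A_\beta(z/2)$. Therefore
\[
\E e^{A_\beta(|\xi|)/2}=\frac1{I_\beta}\int_\R e^{-A_\beta(|x|)/2}dx
\le\frac1{I_\beta}\int_\R e^{-A_\beta(|x|/2)}dx=2 .
\]
For any orthogonal projection $\Pi$ of rank $k$, expand $\|\Pi X\|^2$ in an orthonormal
basis of its range. Then $V(\Pi X)$ is a sum of $k+2$ nonnegative terms $W$, each with
$\E e^W\le2$, so $\E e^{V(\Pi X)/(k+2)}\le2$ by convexity of the exponential. The cases
$k\le3m$ and $k=p$ give the two claims, with $K=(3m+2)K_0$.
\end{proof}

\section{Proofs for the EM guarantees}\label{app:em}

\subsection{Proof of Proposition~\ref{prop:pop}}
\begin{proof}
For $u\in\B$, the inequality $y\le e^y-1$ gives
\[
q(u)-q(\theta^\star)\le\E\sum_iw_i(\theta^\star)e^{\ell_i(u)-\ell_i(\theta^\star)}-1=0,
\]
because the sum is the ratio of the conditional densities of $Y$ given $X$ under $u$ and
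under $\theta^\star$. So $\theta^\star$ maximizes $q$. With $v=M(\theta)$ and
$h=v-\theta^\star$, optimality on the convex set $\B$ gives
$\langle\nabla q(\theta^\star),h\rangle\le0\le\langle\nabla\bar Q(v\mid\theta),h\rangle$.
Hence
\[
\lambda\|h\|^2\le\langle\nabla q(\theta^\star)-\nabla q(v),h\rangle
\le\langle\nabla\bar Q(v\mid\theta)-\nabla q(v),h\rangle
\le\gamma\|\theta-\theta^\star\|\,\|h\|. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dev}}
\begin{proof}
We study the ratio $\Lambda$ of \eqref{eq:ratio} on the nonrandom set
\[
T=\{(u,v,\theta)\in\B^3:\ v=M(\theta),\ \|u-v\|>\rho\}.
\]
A subscript $j$ on $\Lambda$ or $L$ means evaluation at the $j$th observation.

\emph{The mean of $\Lambda$.} Let $\tau=(u,v,\theta)\in T$. Since $v$ maximizes the
$\lambda_0$-strongly concave function $\bar Q(\cdot\mid\theta)$ on $\B$, we have
$\bar Q(u\mid\theta)-\bar Q(v\mid\theta)\le-\lambda_0\|u-v\|^2/2$. The exponential series
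shows that $e^{ty}\le1+ty+t^2e^{|y|}$ for $0\le t\le1$. Take $t=sK\|u-v\|\le1$ and
$y=\{\ell_i(u)-\ell_i(v)\}/(K\|u-v\|)$, so that $|y|\le\Delta(u,v)/K$. Averaging with
the weights $w_i(\theta)$ and using Lemma~\ref{lem:incr}, we get
\begin{equation}\label{eq:mean}
\E\Lambda(\tau)\le1-\tfrac12s\lambda_0\|u-v\|^2+2s^2K^2\|u-v\|^2\le e^{-s\lambda_0\rho^2/4}.
\end{equation}

\emph{The net.} Give $\R^{3d}$ the norm $\max\{\|u\|,\|v\|,\|\theta\|\}$, in which $T$
lies in a ball of radius $r$. Let $\eta=1/(4Kn)$, and let $N$ be a maximal subset of $T$
with pairwise distances greater than $\eta$. The balls of radius $\eta/2$ around its
points are disjoint, so comparing volumes gives
$|N|\le(1+2r/\eta)^{3d}=(1+8Krn)^{3d}$. Every $\tau'\in T$ is within $\eta$ of some
$\tau\in N$. Between these two points, each exponent in the numerator of
\eqref{eq:ratio} changes by at most $3\eta L$, and each in the denominator by at most
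$\eta L$. Thus
\begin{equation}\label{eq:move}
\Lambda(\tau')\le\Lambda(\tau)\,e^{L/(Kn)} .
\end{equation}

\emph{Markov's inequality.} If $D_n>\rho$, then
$\tau'=(M_n(\theta),M(\theta),\theta)$ belongs to $T$ for some $\theta$. By Jensen's
inequality for the weights $w_i(\theta)$ and the definition of $M_n$,
\[
\prod_{j=1}^n\Lambda_j(\tau')
\ge\exp\bigl[sn\{\bar Q_n(M_n(\theta)\mid\theta)-\bar Q_n(M(\theta)\mid\theta)\}\bigr]\ge1 .
\]
By \eqref{eq:move}, some $\tau\in N$ then satisfies
$\prod_j\Lambda_j(\tau)e^{L_j/(Kn)}\ge1$. For a fixed $\tau$, apply Markov's inequality
to the square root of this product. By independence and the Cauchy--Schwarz inequality,
\[
\PP\Bigl(\prod_{j=1}^n\Lambda_j(\tau)e^{L_j/(Kn)}\ge1\Bigr)
\le\bigl\{\E\Lambda(\tau)\cdot\E e^{L/(Kn)}\bigr\}^{n/2}
\le2^{p/2}e^{-s\lambda_0n\rho^2/8}.
\]
The last step uses \eqref{eq:mean} and
$\E e^{L/(Kn)}\le(\E e^{L/(Kp)})^{p/n}\le2^{p/n}$, which holds because $n\ge p$. Summing
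over $\tau\in N$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $C=\max\{3+16Kr,\ 2r,\ \sqrt{24/(s\lambda_0)}\}$. If $n<p$, then $n<d$, and so
$D_n\le2r\le\rho_n$ always. If $n\ge p$, Proposition~\ref{prop:dev} gives
\[
\PP(D_n>\rho_n)\le(Cn)^{3d}\exp\bigl[-3\{d\log(Cn)+\log(1/\delta)\}\bigr]=\delta^3\le\delta .
\]
This proves \eqref{eq:rate}. On the event $\{D_n\le\rho_n\}$,
Proposition~\ref{prop:pop} and the triangle inequality give
$\|\theta^{t+1}-\theta^\star\|\le\kappa\|\theta^t-\theta^\star\|+\rho_n+a_n$ for every
$t$. Summing the geometric series gives \eqref{eq:iter}.
\end{proof}

\section{The optional common shape}\label{app:shape}
This appendix is not needed for fixed $\beta$. Suppose that $\beta\in[\beta_{\min},2]$,
with $\beta_{\min}>1$, is a further coordinate of $\theta$. Then $d$ increases by one,
and $\xi$ and $V$ are defined with the true shape $\beta^\star$. Since \eqref{eq:elem}
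is uniform in $\beta$, all the proofs above apply once $|\partial_\beta\ell_i|$ is also
bounded by a constant times $U\log(1+U)$.

For $t>0$,
\[
|\partial_\beta\psi_\beta(t)|
=\frac{t^\beta/\beta}{1+t+t^\beta/\beta}\,\Bigl|\log t-\frac1\beta\Bigr|
\le\min\{1,t\}\,(1+|\log t|)\le2+\log(1+t).
\]
Hence $|\partial_\beta A_\beta(z)|\le z\{2+\log(1+z)\}$, which has the required size for
$z\le c_0U$. By \eqref{eq:elem} and dominated convergence,
\[
|\partial_\beta I_\beta|\le2\int_0^\infty z\{2+\log(1+z)\}(1+z)^{-z/2}dz<\infty,
\qquad I_\beta\ge\int_\R e^{-x^2}dx .
\]
So $|\partial_\beta\log I_\beta|$ is at most an absolute constant, and the bound on
$\partial_\beta\ell_i=-\partial_\beta\log I_\beta-\partial_\beta A_\beta(z)$ follows.

\end{document}
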